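# Counting Source Tasks for Well-Conditioned Homotopy Transfer in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy transfer deforms a solved source task into a target task and follows a minimizer along the way. Its guarantee (Gargiani et al., 2020a) requires the loss to be strongly convex in a ball around every point of the path. We ask how many source tasks, each with its own label homotopy, are needed for this requirement to hold on half of the targets in a simple family. The targets are two-layer networks with $m\ge2$ orthonormal neurons in dimension $d$, with $d$ at least a large constant multiple of $m$, and the trained network has the same width. We hold four quantities constant: the strong convexity parameter, the radius of the ball, a bound on the model Jacobian, and the Lipschitz constant of the homotopy as a function of the target. Then $\exp(\Omega(d\sqrt m))$ sources are necessary, whichever homotopies are used. Linear label interpolation, with Gaussian inputs and sources from the same family, needs $\exp(\Omega(dm))$. For a cubic Hermite network with Gaussian inputs and suitable absolute constants, both exponents are attained. In this model, redesigning the homotopy lowers the exponent from $dm$ to $d\sqrt m$, and no further.

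## 1 Introduction

Gargiani et al. (2020a) proposed to replace fine-tuning by a homotopy from the source data to the target data. Their Theorem 4.12 shows that stochastic gradient descent tracks a moving minimizer, provided that the loss is $\mu$-strongly convex and smooth within distance $B$ of it. The constants $\mu$ and $B$ govern the admissible homotopy increment, batch size and noise level. The theorem concerns one pair of tasks. To turn it into a guarantee for a family of targets, one would exhibit a few pre-trained sources, with suitable homotopies, from which most targets can be reached with good constants.

In this work, we determine how far such an improvement can go for two-layer networks. The obstacle is that a target does not specify an order of its neurons, while the end of a tracked path does. A well-conditioned path must choose this order stably, and stable choices are rare in high dimension. Their exact rarity is not what simple arguments suggest. Concentration of measure for one pair of neurons shows that $e^{\Omega(d)}$ sources are needed, and placing a source near every target uses $e^{O(dm)}$. The correct exponent is $d\sqrt m$.

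Sections 2 and 3 review earlier work and fix the setting. Our contributions are the following.

1. We consider any input distribution, $d\ge 2m$, and any label homotopy that is $\rho$-Lipschitz in the target. If the model Jacobian is bounded by $G$ near the path, one source serves at most a fraction $8\exp(-\varepsilon^2d\sqrt m/120)$ of the targets, where $\varepsilon=\mu B/(4\rho G^2)$ (Section 4).

2. For the linear label homotopy of Gargiani et al., with Gaussian inputs, rotation-invariant neurons, a source from the target family and $d\ge32m/\varepsilon^2$, this fraction is at most $\exp(-\varepsilon^2dm/1024)$ (Section 4).

3. For a cubic Hermite network with Gaussian inputs and $d\ge C_0m$, we match both exponents up to absolute factors. The exponent $d\sqrt m/\rho^2$ is attained for $\rho_0\le\rho\le\sqrt{d/\log m}$ by a new homotopy that moves one neuron at a time. Here $C_0$ and $\rho_0$ are absolute constants (Section 5).

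The lower bounds limit the hypotheses of the tracking guarantee. They do not assert that training fails when those hypotheses fail.

## 2 Related Work

**Homotopy Methods for Transfer.** Gargiani et al. (2020a) introduced the method and the linear label homotopy studied here. Gargiani et al. (2020b) replaced local strong convexity by a Polyak–Łojasiewicz condition. Both papers take a good path as a hypothesis. We know of no earlier bound on the number of sources needed to supply such paths. The scale $d^{-1/2}$ that our bounds impose on a single source is familiar as the initial overlap in high-dimensional SGD (Ben Arous et al., 2021). The link between polynomial networks and tensor decomposition is standard (Ge et al., 2018; Mondelli & Montanari, 2019).

**Symmetry and Continuous Selection.** Smale (1987) and Vassiliev (1988) counted the regions needed to order the roots of a polynomial continuously. Dym et al. (2024) ruled out continuous canonicalization of point clouds under permutations and bounded the size of weighted frames. Dayan et al. (2026) showed that optimal students need not depend continuously on the teacher. A count based on continuity alone cannot exceed the dimension of the task manifold plus one. Strong convexity with fixed constants forces a quantitative margin, and this makes the count exponential.

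**Foams and Padded Partitions.** Our geometric estimates are closest in spirit to the "spherical cubes" of Kindler et al. (2008), which build on Raz (2011), and to their treatment through Dirichlet eigenvalues by Alon & Klartag (2009). Those works bound the surface area of fundamental domains for lattice translations, and a square root of the number of coordinates appears there too. We need the volume that remains at a fixed distance from the boundary. We borrow the exponential test function from Agmon (1982) and Gromov & Milman (1983), and random carving from Charikar et al. (1998) and Kindler et al. (2008).

## 3 Background

We consider networks

$$f_\theta(x)=\sum_{j=1}^m g(x;w_j),\qquad \theta=(w_1,\dots,w_m)\in\mathbb R^{d\times m},\qquad m\ge2,$$

for instance with $g(x;w)=\sigma(w\cdot x)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or tensor, and the $L^2$ norm of a function under the input distribution. The letters $c,C$ denote positive absolute constants.

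The targets are the functions $f_V$ with $V$ in

$$\mathcal V=\{V\in\mathbb R^{d\times m}:V^\top V=I\},$$

and $\pi$ is the uniform probability measure on $\mathcal V$. Let $\Gamma$ be the group of signed permutation matrices $P$ such that $f_{\theta P}=f_\theta$ for all $\theta$. It contains all permutations. Note that $\|VP-V\|\ge2$ for $V\in\mathcal V$ and $P\in\Gamma\setminus\{I\}$.

### 3.1 Transfer Schemes

**Definition 3.1.** *A transfer scheme consists of source parameters $\theta_0$, source labels $y_s\in L^2$, and a continuous map $\Phi:\{f_V:V\in\mathcal V\}\times[0,1]\to L^2$ with $\Phi(y,0)=y_s$ and $\Phi(y,1)=y$. For $\rho\ge1$, the scheme is $\rho$-Lipschitz if*

$$\|\Phi(y,\lambda)-\Phi(y',\lambda)\|\le\rho\|y-y'\|\qquad\text{for all }y,y',\lambda.$$

*A zoo is a finite list of schemes.*

On the target $f_V$, the homotopy method starts at $\theta_0$ and runs a local solver on

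$$H_V(\theta,\lambda)=\tfrac12\|f_\theta-\Phi(f_V,\lambda)\|^2$$

for increasing values of $\lambda$. The *linear scheme* with source $U\in\mathcal V$ has $\theta_0=U$ and

$$\Phi(y,\lambda)=(1-\lambda)f_U+\lambda y. \tag{1}$$

This is the regression homotopy of Gargiani et al. (2020a, Eq. 16), and it is $1$-Lipschitz. A source used with two different maps $\Phi$ counts as two schemes.

## 4 Theoretical Analysis

In this section, we show that the targets served by one scheme can be ordered with a margin. We then bound the measure of every set that admits such an ordering.

### 4.1 Assumptions

Fix positive constants $\mu,L,\delta,G$ and $B\le1$. The following conditions concern one scheme and one target $f_V$.

**Assumption 4.1** (regular path). *There is a $\delta$-Lipschitz path $\theta^*(\lambda)$ of stationary points of $H_V(\cdot,\lambda)$ with $\theta^*(0)=\theta_0$ and $\theta^*(1)\in V\Gamma$.*

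**Assumption 4.2** (local strong convexity and smoothness). *For each $\lambda$, the function $H_V(\cdot,\lambda)$ is $\mu$-strongly convex and $L$-smooth on the closed ball of radius $B$ around $\theta^*(\lambda)$.*

**Assumption 4.3** (bounded Jacobian). *On these balls, the map $\theta\mapsto f_\theta\in L^2$ is differentiable, and its derivative $J(\theta)$ has operator norm at most $G$.*

**Definition 4.4.** *A scheme certifies $V$ if Assumptions 4.1–4.3 hold. A zoo is adequate if the set of $V$ certified by at least one of its schemes has measure at least $1/2$. The margin of a $\rho$-Lipschitz scheme is*

$$\varepsilon=\frac{\mu B}{4\rho G^2}.$$

The scheme may thus be selected after seeing the target. Measures of certified sets are understood as outer measures.

**Remark 4.5.** Assumptions 4.1 and 4.2 are Assumptions 4.2, 4.3 and 4.7 of Gargiani et al. (2020a), read for every $\lambda\in[0,1]$ and for a path that ends at the teacher. We allow local minimizers along the way. We omit their conditions on gradient noise, which could only shrink the certified set.

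Assumption 4.3 is additional and fixes the scale of the model. It holds with $G=\sqrt m$ for Gaussian inputs and any smooth $1$-Lipschitz activation. Since the loss vanishes at $\theta^*(1)$, certification forces $\mu\le G^2$. We therefore assume this inequality, which gives $\varepsilon\le B/4$.

### 4.2 Fundamental Theoretical Preliminaries

We first record that a certified path attracts the stationary paths of nearby problems.

**Lemma 4.6.** *Let $\theta^*$ satisfy Assumptions 4.1–4.3 for labels $y_\lambda=\Phi(f_V,\lambda)$. Let $\tilde\theta$ be a continuous path of stationary points for labels $\tilde y_\lambda$. Suppose that $\|\tilde y_\lambda-y_\lambda\|\le\mu B/(4G)$ for all $\lambda$ and that $\|\tilde\theta(0)-\theta^*(0)\|\le B$. Then $\|\tilde\theta(1)-\theta^*(1)\|\le B/4$.*

*Proof.* Suppose that $\tilde\theta(\lambda)$ lies in the ball around $\theta^*(\lambda)$. Stationarity for $\tilde y_\lambda$ and strong convexity give

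$$\mu\|\tilde\theta(\lambda)-\theta^*(\lambda)\|\le\|\nabla_\theta H_V(\tilde\theta(\lambda),\lambda)\|=\|J(\tilde\theta(\lambda))^*(\tilde y_\lambda-y_\lambda)\|\le\mu B/4 .$$

The distance between the paths is continuous, starts in $[0,B]$, and never lies in $(B/4,B]$. $\square$

**Definition 4.7.** *A set $A\subset\mathcal V$ is $r$-separated if $\|V-V'P\|\ge r$ for all $V,V'\in A$ and all $P\in\Gamma\setminus\{I\}$.*

Such a set selects an ordering for a fraction $|\Gamma|\pi(A)$ of the targets. The next two results determine the largest possible fraction.

**Proposition 4.8.** *If $d\ge2m$, every $r$-separated Borel set satisfies*

$$|\Gamma|\,\pi(A)\le8\exp(-r^2d\sqrt m/120).$$

*Proof.* See Section B.1 in the appendix. $\square$

**Proposition 4.9.** *Let $\Gamma$ be the group of permutations, $d\ge64m$ and $\sqrt{(\log m)/d}\le r\le1/300$. There is an $r$-separated Borel set with*

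$$m!\,\pi(A)\ge\tfrac18\exp(-36\,r^2d\sqrt m).$$

*Proof.* See Section B.2 in the appendix. $\square$

The square root has a simple origin. Each of $\lfloor m/2\rfloor$ disjoint transpositions adds about $d^2r^2$ to the lowest Dirichlet eigenvalue of a neighborhood of $A$. Volume decays inwards at a rate equal to the square root of this eigenvalue, here $dr\sqrt m$, over a distance of order $r$.

### 4.3 Main Theoretical Contributions

Our first bound applies to all schemes and does not depend on $L$ or $\delta$. Lengthening the path or slowing it down therefore cannot avoid it.

**Theorem 4.10.** *Let $d\ge2m$, and let the input distribution be arbitrary. A $\rho$-Lipschitz scheme certifies a set of measure at most $8\exp(-\varepsilon^2d\sqrt m/120)$. Hence an adequate zoo of $K$ such schemes has*

$$K\ge\tfrac1{16}\exp(\varepsilon^2d\sqrt m/120).$$

*Proof.* See Section C.1 in the appendix. $\square$

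The theorem covers finite training sets, by taking the empirical input distribution. Read in the other direction, it says that every adequate zoo has

$$\frac{\mu B}{\rho G^2}\le44\sqrt{\frac{\log(16K)}{d\sqrt m}} .$$

The linear scheme commutes with rotations, and this leads to a stronger obstruction.

**Theorem 4.11.** *Let $x\sim\mathcal N(0,I_d)$, and suppose that $g(Qx;Qw)=g(x;w)$ for all orthogonal $Q$. Put $\varepsilon=\mu B/(4G^2)$ and let $d\ge32m/\varepsilon^2$. The linear scheme with any source $U\in\mathcal V$ certifies a set of measure at most $\exp(-\varepsilon^2dm/1024)$.*

*Proof.* See Section C.2 in the appendix. $\square$

## 5 Attaining the Bounds with a Cubic Network

We now give a network for which both exponents are exact.

### 5.1 Problem Formulation

Let $x\sim\mathcal N(0,I_d)$ and

$$g(x;w)=\tfrac1{\sqrt6}\big((w\cdot x)^3-3\|w\|^2\,w\cdot x\big).$$

Then $\mathbb E[g(x;w)g(x;w')]=(w\cdot w')^3$. We may therefore identify $f_\theta$ isometrically with the tensor $T_\theta=\sum_jw_j^{\otimes3}$. The group $\Gamma$ consists of the permutations. For a tensor $S$, let $\|S\|_\circ$ be the operator norm of its $d\times d^2$ unfolding.

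**Lemma 5.1.** *There is an absolute constant $\eta\in(0,1/10]$ with the following property. Let $W\in\mathcal V$, and let $z_1,z_2,\dots$ be orthonormal vectors orthogonal to the columns of $W$. Let*

$$T=T_W+\sum_kc_kz_k^{\otimes3}+E,$$

*where $0\le c_k\le1$ and $E$ is symmetric with $\|E\|_\circ\le\eta$. If $\|\theta-W\|_{\rm op}\le\eta$, then $\|J(\theta)\|_{\rm op}\le4$, and the Hessian of $\frac12\|T_\theta-T\|^2$ has its spectrum in $[2,10]$. If $E=0$, then $W$ is a global minimizer.*

*Proof.* See Section D.1 in the appendix. $\square$

For the rest of this section we fix

$$\mu=2,\qquad L=10,\qquad G=4,\qquad B=\eta/2,\qquad\delta=C_0m, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant. With these values, four exact gradient steps of size $1/10$ halve the distance to $\theta^*(\lambda)$ inside its ball. The homotopy method with $\lceil2\delta/B\rceil$ equal increments thus follows every certified path in $O(m)$ gradient steps.

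### 5.2 Homotopy Functions

#### 5.2.1 Linear Interpolation

The linear scheme works when the source is close to the target in operator norm. Their Frobenius distance may still be of order $\sqrt m$.

**Theorem 5.2.** *For the cubic network with constants (2), there is a zoo of at most $e^{Cdm}$ linear schemes that certifies every $V\in\mathcal V$.*

*Proof.* See Section D.2 in the appendix. $\square$

#### 5.2.2 Handing Over One Neuron at a Time

To do better, we break the symmetry with a label perturbation of bounded norm. Let $U,V\in\mathcal V$ satisfy $\|U^\top V\|_{\rm op}\le1/2$. We define labels $Y_\lambda(V)$ and a path $\theta^*(\lambda)$ in three phases, each taking a third of the interval $[0,1]$.

1. *Separate.* For $t\in[0,1]$, put $X_t=(I-tVV^\top)U$ and $U_t=X_t(X_t^\top X_t)^{-1/2}$. The labels are $T_{U_t}$ and the path is $U_t$. The final frame $\tilde U=U_1$ is orthogonal to $V$.

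2. *Superpose.* For $t\in[0,1]$, the labels are $T_{\tilde U}+tT_V$. The path stays at $\tilde U$.

3. *Hand over.* For $j=1,\dots,m$ in turn, let $s$ run from $0$ to $\pi/2$, and put
$$a=\cos s\;\tilde u_j+\sin s\;v_j,\qquad b=-\sin s\;\tilde u_j+\cos s\;v_j .$$
The path is $(v_1,\dots,v_{j-1},a,\tilde u_{j+1},\dots,\tilde u_m)$, and the labels are
$$T_V+\sum_{i>j}\tilde u_i^{\otimes3}+\xi,\qquad\xi=a^{\otimes3}+\cos s\;b^{\otimes3}-v_j^{\otimes3}. \tag{3}$$

In round $j$, the term $\xi$ moves from $\tilde u_j^{\otimes3}$ to $0$. The pieces therefore join continuously, and the final labels are $T_V$. Only $\xi$ depends on the order of the columns of $V$, and $\|\xi\|\le3$ for every $m$. This allows us to take the order from Proposition 4.9 and still obtain a Lipschitz scheme.

**Theorem 5.3.** *There is an absolute constant $\rho_0$ such that the following holds for the cubic network with constants (2). If $d\ge C_0m$ and $\rho_0\le\rho\le\sqrt{d/\log m}$, there is an adequate zoo of at most $17\exp(Cd\sqrt m/\rho^2)$ schemes, all $\rho$-Lipschitz and with sources in $\mathcal V$. The paths that certify it consist of global minimizers.*

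*Proof.* See Section D.3 in the appendix. $\square$

### 5.3 Comparison of the Schemes

For reference, call $V$ *certified for fine-tuning* from $U$ if $\|U-VP\|\le B$ for some $P\in\Gamma$. This is the case in which the local guarantee applies without intermediate tasks.

**Corollary 5.4.** *For the cubic network with constants (2), $m\ge2$ and $d\ge C_0m$, the least number $K$ of sources needed to certify half of the targets is as follows.*

| Method | $\log K$ |
|---|---|
| Fine-tuning, sources in $\mathcal V$ | $\Theta(dm\log m)$ |
| Linear homotopy (1), sources in $\mathcal V$ | $\Theta(dm)$ |
| Best $\rho_0$-Lipschitz homotopy, arbitrary sources | $\Theta(d\sqrt m)$ |

*More generally, for $\rho_0\le\rho\le\sqrt{d/\log m}$, the best $\rho$-Lipschitz homotopies have*

$$\tfrac1{16}\,e^{cd\sqrt m/\rho^2}\le K\le17\,e^{Cd\sqrt m/\rho^2}.$$

*Proof.* See Section D.4 in the appendix. $\square$

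## 6 Conclusions

For orthonormal two-layer targets and a student of the same width, dimension-free tracking constants require exponentially many sources. In the cubic model with Gaussian inputs, the number required is $e^{\Theta(dm)}$ for linear label interpolation from sources in the same family. It is $e^{\Theta(d\sqrt m)}$ for the best homotopy with a sufficiently large fixed Lipschitz constant.

The upper bounds have a narrower scope than the lower bounds. They are proved for one activation and for exact gradients. The intermediate points in Theorem 5.2 are shown to be local minimizers only. The scheme in Theorem 5.3 is defined through the teacher's weights, which the labels determine, and we make no claim about the cost of evaluating it. Whether the exponent $d\sqrt m$ can be attained with $\rho=1$, and what happens for wider students, are not settled here.

## A Standard Tools

We use the following published facts. Spheres carry their uniform probability measure.

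**(F1)** On the unit sphere $S^n$, $n\ge2$, a set at distance at least $t$ from a set of measure at least $1/2$ has measure at most $e^{-(n-1)t^2/2}$ (Ledoux, 2001).

**(F2)** Every Lipschitz function $\psi$ on $S^n$ satisfies $\operatorname{Ent}(\psi^2)\le\frac2n\int|\nabla\psi|^2$ (Bakry et al., 2014). If $\psi$ vanishes outside a set of measure $p$, Jensen's inequality gives $\operatorname{Ent}(\psi^2)\ge\log(1/p)\int\psi^2$.

**(F3)** On a compact connected Riemannian manifold, consider the probability measure with density proportional to $e^{-\Psi}$, where $\operatorname{Ric}+\nabla^2\Psi\succeq\kappa>0$. Every $1$-Lipschitz $F$ satisfies $\operatorname{Var}F\le1/\kappa$ and $\Pr(F\ge\mathbb EF+t)\le e^{-\kappa t^2/2}$ (Bakry et al., 2014). The group $SO(d)$ with the Frobenius metric has $\operatorname{Ric}=(d-2)/4$ (Meckes, 2019).

**(F4)** (Kirszbraun's theorem.) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

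For $d>m$, the first $m$ columns of a Haar-distributed $Q\in SO(d)$ have law $\pi$. Put $h(Q)=\sum_{i\le m}Q_{ii}$, which we also view as a function on $\mathcal V$. Let $\Pi$ be the projection onto the first $m$ coordinates.

**Lemma A.1.** *Let $d\ge4$ and $0\le\beta\le(d-2)/8$. Under the probability measure on $SO(d)$ with density proportional to $e^{\beta h}$, every $1$-Lipschitz $F$ satisfies*

$$\operatorname{Var}F\le16/d,\qquad\Pr(F\ge\mathbb EF+t)\le e^{-dt^2/32}.$$

*Proof.* Along a geodesic $Qe^{tX}$, the second derivative of $h$ at $t=0$ is $\operatorname{tr}(\Pi QX^2)$. Its absolute value is at most $\|X\|^2$. Hence (F3) applies with $\kappa=(d-2)/4-\beta\ge d/16$. $\square$

## B Separated Sets

### B.1 Proof of Proposition 4.8

Distances below are Frobenius distances. Let $\Omega=\{V\in\mathcal V:\operatorname{dist}(V,A)<r/4\}$. This set is $(r/2)$-separated. Its translates are therefore disjoint, and $\pi(\Omega)\le1/|\Gamma|$.

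*Step 1: a Dirichlet inequality.* Let $\psi$ be a Lipschitz function on $\mathcal V$ that vanishes outside $\Omega$. Fix $k\le\lfloor m/2\rfloor$. Condition on $v_{2k-1}+v_{2k}$ and on the other $m-2$ columns. Then $z=(v_{2k-1}-v_{2k})/\sqrt2$ is uniform on a unit sphere $S^n$ with $n=d-m$. The map $z\mapsto V$ is an isometry onto this fiber, and exchanging the two columns sends $z$ to $-z$.

The slice of $\Omega$ in the fiber is thus at distance at least $r/2$ from its antipodal image. Its open $(r/4)$-neighborhood in the sphere has measure at most $1/2$. By (F1), the slice has measure at most $e^{-(n-1)r^2/32}$. Write $\nabla_k$ for the gradient along the fiber. Applying (F2) and integrating over the fibers gives

$$\int|\nabla_k\psi|^2d\pi\ge\frac{n(n-1)r^2}{64}\int\psi^2d\pi .$$

Fibers for different $k$ move disjoint pairs of columns, so their tangent spaces are orthogonal. Thus $\sum_k|\nabla_k\psi|^2\le|\nabla\psi|^2$ almost everywhere. Since $\lfloor m/2\rfloor\ge m/3$, $n\ge d/2$ and $n-1\ge d/4$, we obtain

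$$\int|\nabla\psi|^2d\pi\ge\frac{md^2r^2}{1536}\int\psi^2d\pi\ge2\alpha^2\int\psi^2d\pi,\qquad\alpha:=\frac{rd\sqrt m}{60}. \tag{4}$$

*Step 2: exponential decay.* Take

$$\psi(V)=\sinh\big(\alpha\,(r/4-\operatorname{dist}(V,A))_+\big).$$

Almost everywhere, $|\nabla\psi|^2\le\alpha^2(1+\psi^2)\mathbf 1_\Omega$. Substituting in (4) gives $\int\psi^2d\pi\le\pi(\Omega)$. Therefore

$$\pi(A)\cosh^2(\alpha r/4)\le\int_\Omega(1+\psi^2)\,d\pi\le2\pi(\Omega)\le2/|\Gamma| .$$

Since $\cosh^2t\ge e^{2t}/4$, we conclude that $|\Gamma|\pi(A)\le8e^{-\alpha r/2}$, as claimed. $\square$

### B.2 Proof of Proposition 4.9

Define

$$\Omega=\{V:V_{ii}>V_{ji}\text{ for all distinct }i,j\le m\},\qquad\Omega^-=\{V:V_{ii}\ge V_{ji}+2r\text{ for all distinct }i,j\le m\}.$$

In $\Omega$, the position of each column is determined by the largest of its first $m$ entries. Hence the translates $\Omega P$ are disjoint. Every point within distance $r$ of $\Omega^-$ lies in $\Omega$.

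*Step 1: a tilted measure concentrates on $\Omega^-$.* Put $\beta=36rd$, which is at most $(d-2)/8$. We work under the measure of Lemma A.1. Conjugation by diagonal sign matrices shows that off-diagonal entries of $Q$ have mean zero. Conjugation by permutations shows that $q=\mathbb EQ_{ii}$ is the same for all $i\le m$.

The matrices $X_{ij}=(e_ie_j^\top-e_je_i^\top)/\sqrt2$, $i<j$, form an orthonormal basis of the Lie algebra, and $\sum_{i<j}X_{ij}^2=-\frac{d-1}2I$. Thus the Laplacian of $h$ equals $-\frac{d-1}2h$. Keeping only the directions with $i\le m<j$ gives

$$|\nabla h|^2\ge\tfrac12\sum_{i\le m<j}Q_{ij}^2=\tfrac12\Big(m-\sum_{i,j\le m}Q_{ij}^2\Big).$$

Integration by parts yields $\frac{d-1}2mq=\beta\,\mathbb E|\nabla h|^2$, and in particular $q\ge0$. With the variance bound of Lemma A.1 we get

$$(d-1)q\ge\beta\,(1-q^2-16m/d)\ge\beta\,(3/4-q^2).$$

Either $q>1/2$, or this inequality gives $q\ge\beta/(2d)$. In both cases $q\ge18r$.

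Apply Lemma A.1 to $(Q_{ji}-Q_{ii})/\sqrt2$. It gives

$$\Pr(Q_{ii}-Q_{ji}<2r)\le e^{-4dr^2}\le m^{-4}.$$

By a union bound, $\Omega^-$ has probability at least $3/4$. Writing $Z=\int e^{\beta h}d\pi$, we have shown that $\int_{\Omega^-}e^{\beta h}d\pi\ge3Z/4$.

*Step 2: a cell with a controlled neighborhood.* For $t\in\mathbb R$, put

$$S_t=\Omega^-\cap\{h\ge t\},\qquad S_t^+=\Omega\cap\{h\ge t-r\sqrt m\}.$$

The function $h$ is $\sqrt m$-Lipschitz, so $S_t^+$ contains the closed $r$-neighborhood of $S_t$. By Fubini's theorem,

$$\int_{\mathbb R}\beta e^{\beta t}\pi(S_t)\,dt\ge\tfrac34Z,\qquad\int_{\mathbb R}\beta e^{\beta t}\pi(S_t^+)\,dt\le e^{\beta r\sqrt m}Z .$$

Hence some $t$ satisfies $\pi(S_t)>\zeta\,\pi(S_t^+)$, where $\zeta=\frac12e^{-36r^2d\sqrt m}$. Fix this $t$ and drop the subscript.

*Step 3: carving.* Put $p=m!\,\pi(S^+)\in(0,1]$ and $n=\lceil1/(2p)\rceil$. Draw independent Haar rotations $Q_1,\dots,Q_n$, and define

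$$A=\bigcup_{l=1}^nA_l,\qquad A_l=Q_lS\setminus\bigcup_{l'\ne l}Q_{l'}S^+\Gamma .$$

The sets $A_l$ are disjoint. Since $(1-p)^{n-1}\ge1-(n-1)p\ge1/2$,

$$\mathbb E[m!\,\pi(A)]=n\,m!\,\pi(S)\,(1-p)^{n-1}\ge\zeta/4 .$$

Fix rotations for which $m!\,\pi(A)\ge\zeta/4$.

It remains to check separation. Let $V\in A_l$ and $V'\in A_{l'}$ satisfy $\|V-V'P\|\le r$. Then $V'P\in Q_lS^+$, so the definition of $A_{l'}$ forces $l'=l$. Both $V'$ and $V'P$ now lie in $Q_l\Omega$, which forces $P=I$. $\square$

## C Main Theoretical Contributions

### C.1 Proof of Theorem 4.10

Let $A\subset\mathcal V$ be the set of endpoints $\theta^*(1)$ of all certifying paths of the scheme. The certified targets lie in $A\Gamma$. We claim that $A$ is $\varepsilon$-separated.

Suppose that $V,V'\in A$ and $\|V-V'P\|\le\varepsilon$ with $P\ne I$. Since $\varepsilon\le B$, Assumption 4.3 at $\lambda=1$ gives

$$\|f_{V'}-f_V\|=\|f_{V'P}-f_V\|\le G\varepsilon .$$

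The labels of the two homotopies thus differ by at most $\rho G\varepsilon=\mu B/(4G)$ at every $\lambda$. Both paths start at $\theta_0$, so Lemma 4.6 gives $\|V'-V\|\le B/4$. It follows that

$$2\le\|V'P-V'\|\le\varepsilon+B/4\le1/2,$$

a contradiction.

The closure of $A$ is also $\varepsilon$-separated, and Proposition 4.8 bounds the measure of its translates. A union bound over the zoo gives the second assertion. $\square$

### C.2 Proof of Theorem 4.11

Let $V$ be certified by a path $\theta^*$. Replacing $V$ by some $VP$ changes neither the target nor $\|U^\top V\|$, so we may assume that $\theta^*(1)=V$.

For $i\ne j$, put $z=(v_i-v_j)/\sqrt2$ and $R=I-2zz^\top$. The reflection $R$ exchanges $v_i$ and $v_j$ and fixes the other columns. By rotation invariance, $R\theta^*(\lambda)$ is a path of stationary points for the labels $(1-\lambda)f_{RU}+\lambda f_V$. It runs from $RU$ to $RV$.

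Suppose that $\|RU-U\|=2\|U^\top z\|\le\varepsilon$. Assumption 4.3 at $\lambda=0$ shows that these labels differ from the original ones by at most $G\varepsilon=\mu B/(4G)$. Lemma 4.6 then gives $2=\|RV-V\|\le B/4$, which is false. Hence $\|U^\top(v_i-v_j)\|^2>\varepsilon^2/2$ for every pair. Summing over pairs,

$$m\|U^\top V\|^2\ge\sum_{i<j}\|U^\top v_i-U^\top v_j\|^2\ge\binom m2\frac{\varepsilon^2}2 .$$

Every certified $V$ therefore satisfies $\|U^\top V\|\ge\varepsilon\sqrt{m/8}$.

The function $V\mapsto\|U^\top V\|$ is $1$-Lipschitz, and its second moment under $\pi$ is $m^2/d$. Its mean is thus at most $m/\sqrt d\le\varepsilon\sqrt{m/32}$. Lemma A.1 with $\beta=0$ and $t=\varepsilon\sqrt{m/32}$ completes the proof. $\square$

## D The Cubic Network

For matrices $X,Y,Z\in\mathbb R^{d\times m}$, put $\tau(X,Y,Z)=\sum_jx_j\otimes y_j\otimes z_j$. Its unfolding is $X(Y\odot Z)^\top$, where $Y\odot Z$ has columns $y_j\otimes z_j$. This matrix consists of columns of the Kronecker product $Y\otimes Z$, so $\|Y\odot Z\|_{\rm op}\le\|Y\|_{\rm op}\|Z\|_{\rm op}$. Consequently,

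$$\|\tau(X,Y,Z)\|_\circ\le\|X\|_{\rm op}\|Y\|_{\rm op}\|Z\|_{\rm op},\qquad\|\tau(X,Y,Z)\|\le\|X\|\,\|Y\|_{\rm op}\|Z\|_{\rm op}. \tag{5}$$

In the second bound, the Frobenius norm may be placed on any of the three factors. Estimating term by term also gives

$$|\langle S,\tau(X,\Delta,\Delta)\rangle|\le\|S\|_\circ\|X\|_{\rm op}\|\Delta\|^2. \tag{6}$$

By telescoping, any $V,V'\in\mathcal V$ satisfy $\|T_V-T_{V'}\|\le3\|V-V'\|$ and $\|T_V-T_{V'}\|_\circ\le3\|V-V'\|_{\rm op}$.

### D.1 Proof of Lemma 5.1

The Jacobian is $J(\theta)\Delta=\tau(\Delta,\theta,\theta)+\tau(\theta,\Delta,\theta)+\tau(\theta,\theta,\Delta)$. By (5), its norm is at most $3(1+\eta)^2\le4$, and $\|J(\theta)-J(W)\|_{\rm op}\le C\eta$.

The Hessian is the quadratic form

$$\|J(\theta)\Delta\|^2+6\langle T_\theta-T,\tau(\theta,\Delta,\Delta)\rangle .$$

Orthonormality of the columns $w_j$ of $W$ gives

$$\|J(W)\Delta\|^2=3\|\Delta\|^2+6\sum_j(w_j\cdot\Delta_j)^2\in\big[3\|\Delta\|^2,\,9\|\Delta\|^2\big]. \tag{7}$$

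Let $S=\sum_kc_kz_k^{\otimes3}$. Then $\|S\|_\circ\le1$ and $\langle S,\tau(W,\Delta,\Delta)\rangle=0$. The inner product in the Hessian therefore equals

$$\langle T_\theta-T_W-E,\tau(\theta,\Delta,\Delta)\rangle-\langle S,\tau(\theta-W,\Delta,\Delta)\rangle .$$

By (5) and (6), its absolute value is at most $C\eta\|\Delta\|^2$. A small absolute $\eta$ places the spectrum in $[2,10]$.

If $E=0$, the singular values of the unfolding of $T$ are $1$, repeated $m$ times, together with the $c_k$ and zeros. The unfolding of any $T_\theta$ has rank at most $m$. The Eckart–Young theorem gives $\|T_\theta-T\|^2\ge\sum_kc_k^2$, with equality at $\theta=W$. $\square$

### D.2 Proof of Theorem 5.2

We show that the source $U$ certifies $V$ whenever $\|U-V\|_{\rm op}$ is below an absolute constant.

Identify tensors with their unfoldings. The gradient of $\frac12\|T_\theta-S\|^2$ for symmetric $S$ is

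$$F(\theta,S)=3\big(\theta(\theta\odot\theta)^\top-S\big)(\theta\odot\theta).$$

By (7), its derivative in $\theta$ at $(U,T_U)$ is $\mathcal A=3I+6\mathcal D$. Here $\mathcal D\Delta=U\operatorname{Diag}(U^\top\Delta)$, and $\operatorname{Diag}$ keeps only the diagonal.

In this paragraph and the next, matrices carry the operator norm and linear maps on matrices carry the induced norm. The map $\mathcal D$ is a projection of norm at most $1$, so $\mathcal A^{-1}=\frac13I-\frac29\mathcal D$ has norm at most $1$. The map $F$ is a sum of two multilinear expressions, each bounded by three times the product of the norms of its arguments. Hence, if $\|\theta-U\|_{\rm op}\le r\le1$ and $\|S-T_U\|_\circ\le r/6$, then $\partial_\theta F(\theta,S)$ is within $Cr$ of $\mathcal A$, and $\|F(U,S)\|_{\rm op}\le r/2$.

Fix an absolute $r\le\eta/2$ with $Cr\le1/2$, and let $\|U-V\|_{\rm op}\le r/18$. The labels $S_\lambda=(1-\lambda)T_U+\lambda T_V$ satisfy $\|S_\lambda-T_U\|_\circ\le r/6$. Thus $\theta\mapsto\theta-\mathcal A^{-1}F(\theta,S_\lambda)$ is a $\frac12$-contraction of the ball of radius $r$ around $U$ into itself. Its unique fixed point $\theta^*(\lambda)$ is stationary and continuous in $\lambda$. Uniqueness gives $\theta^*(0)=U$ and $\theta^*(1)=V$.

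Lemma 5.1, with $W=U$ and $E=S_\lambda-T_U$, verifies Assumptions 4.2 and 4.3. For nearby $\lambda,\lambda'$, the estimate in the proof of Lemma 4.6 gives

$$\|\theta^*(\lambda)-\theta^*(\lambda')\|\le(G/\mu)\|S_\lambda-S_{\lambda'}\|\le4\sqrt m\,|\lambda-\lambda'| ,$$

which verifies Assumption 4.1.

Finally, the standard volume argument gives an $(r/18)$-net of $\mathcal V$ in operator norm with at most $(54/r)^{dm}$ points. We take these points as sources. $\square$

### D.3 Proof of Theorem 5.3

*Step 1: labels control weights.* We claim that for $V,V'\in\mathcal V$,

$$\min_{P\in\Gamma}\|V-V'P\|^2\le7\|T_V-T_{V'}\|^2. \tag{8}$$

Put $\kappa_i=\max\{0,\max_jv_i\cdot v_j'\}$. Since $\sum_j(v_i\cdot v_j')^3\le\kappa_i$, we have $\|T_V-T_{V'}\|^2\ge\sum_i2(1-\kappa_i)$. The indices with $\kappa_i>1/\sqrt2$ have distinct best partners, each at squared distance $2(1-\kappa_i)$. Match the remaining indices arbitrarily. Each of them costs at most $4\le7\cdot2(1-\kappa_i)$. This proves (8).

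*Step 2: choice of the source.* Let $A$ be the $r$-separated set from Proposition 4.9, with $r$ to be fixed below. For $U\in\mathcal V$, put $\mathcal G=\{V:\|U^\top V\|_{\rm op}\le1/2\}$, a $\Gamma$-invariant set.

Fix $V$ and draw $U$ from $\pi$. For unit vectors $e,e'\in\mathbb R^m$, Lemma A.1 gives $\Pr(e^\top U^\top Ve'>1/4)\le e^{-d/512}$. A $\frac14$-net of the unit sphere with at most $9^m$ points then gives

$$\Pr(V\notin\mathcal G)\le81^me^{-d/512}\le1/2$$

for $d\ge C_0m$. We can therefore fix $U$ such that $A'=A\cap\mathcal G$ satisfies $\pi(A')\ge\pi(A)/2$.

*Step 3: the paths are well conditioned.* Consider the construction of Section 5.2.2 for $V\in\mathcal G$. The matrix $X_t^\top X_t=I-(2t-t^2)U^\top VV^\top U$ has spectrum in $[3/4,1]$. On matrices with this property, the map $X\mapsto X(X^\top X)^{-1/2}$ is $C$-Lipschitz. This holds because a scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $U_t$ is $C$-Lipschitz in $V$ and $C\sqrt m$-Lipschitz in $t$. Both $\theta^*(\lambda)$ and $Y_\lambda(V)$ are thus $Cm$-Lipschitz in $\lambda$.

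At every $\lambda$, the labels have the form required by Lemma 5.1, with $W=\theta^*(\lambda)$ and $E=0$:

- In the first phase there are no vectors $z_k$.
- In the second, they are the columns of $V$, with weight $t$.
- In round $j$ of the third, they are $v_{j+1},\dots,v_m$ with weight $1$, and $b$ with weight $\cos s$.

The path therefore consists of global minimizers and satisfies Assumptions 4.1–4.3 with constants (2).

*Step 4: the labels are Lipschitz in the target.* Write $Y_\lambda=\bar Y_\lambda+\xi_\lambda$, where $\xi_\lambda$ is the term in (3) during the third phase and zero before it. By Step 3 and (5), both summands are $C$-Lipschitz functions of $V\in\mathcal G$. Moreover, $\bar Y_\lambda(VP)=\bar Y_\lambda(V)$ and $\|\xi_\lambda\|\le3$.

Let $V,V'\in A'$, and choose $P$ to minimize $D=\|V-V'P\|$. If $P=I$, then $\|Y_\lambda(V)-Y_\lambda(V')\|\le CD$. Otherwise $D\ge r$ by separation, and

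$$\|Y_\lambda(V)-Y_\lambda(V')\|\le\|\bar Y_\lambda(V)-\bar Y_\lambda(V'P)\|+6\le(C+6/r)\,D .$$

In both cases, (8) gives

$$\|Y_\lambda(V)-Y_\lambda(V')\|\le(C/r)\,\|T_V-T_{V'}\|. \tag{9}$$

*Step 5: extension to all targets.* Define $\Phi(T_V,\lambda)=Y_\lambda(V)$ for $V\in A'$. This is well defined by (9). For every target $y$, also set $\Phi(y,0)=T_U$ and $\Phi(y,1)=y$. On this domain,

$$\|\Phi(y,\lambda)-\Phi(y',\lambda')\|\le(C/r)\|y-y'\|+Cm|\lambda-\lambda'| .$$

If one of the two targets comes from $A'$, this follows by first changing $\lambda$ along its homotopy and then changing the target. Otherwise $\lambda,\lambda'\in\{0,1\}$, and it follows from $\|T_U-y\|\le2\sqrt m$.

Thus $\Phi$ is $\sqrt2$-Lipschitz for the Hilbert norm $\big((C/r)^2\|y\|^2+(Cm)^2\lambda^2\big)^{1/2}$. By (F4), it extends to a transfer scheme that is $(C_1/r)$-Lipschitz, for an absolute constant $C_1\ge1$.

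Set $\rho_0=300C_1$ and $r=C_1/\rho$. The assumed range of $\rho$ puts $r$ in the range of Proposition 4.9. The resulting scheme is $\rho$-Lipschitz and certifies $A'\Gamma$, whose measure is at least

$$p=\tfrac1{16}\exp(-36C_1^2\,d\sqrt m/\rho^2).$$

*Step 6: the zoo.* Rotating the inputs by $Q$ gives a $\rho$-Lipschitz scheme with source $QU$ that certifies $QA'\Gamma$. Take $K=\lceil1/p\rceil$ independent Haar rotations. The expected measure of the union of these sets is at least $1-(1-p)^K>1/2$. Some choice of rotations is therefore adequate. $\square$

### D.4 Proof of Corollary 5.4

With constants (2), the margin is $\varepsilon=B/(32\rho)$. The second row follows from Theorems 4.11 and 5.2. The third row and the final display follow from Theorems 4.10 and 5.3. A large $C_0$ ensures the conditions on $d$ and absorbs the additive constants in $\log K$.

For the first row, a $B$-net of $\mathcal V$ with at most $(3\sqrt m/B)^{dm}$ points gives the upper bound.

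For the lower bound, suppose that $\|V-U\|\le B\le1/2$. Then at least $m/2$ columns satisfy $\|v_i-u_i\|\le(2m)^{-1/2}$. Given any set of other columns, $v_i$ is uniform on a sphere of dimension $n\ge d-m$. This event confines it to a cap of angular radius $\varphi\le\pi/2$ with $\sin\varphi\le(2m)^{-1/2}$, and such a cap has measure at most $\sin^n\varphi$. Summing over permutations and sets of columns, one source certifies a set of measure at most

$$m!\,2^m(2m)^{-m(d-m)/4}\le(2m)^{-dm/8},$$

where the last inequality holds for $d\ge\max\{16,4m\}$. A union bound over the sources finishes the proof. $\square$
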